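# Agnostic Kernel Dimension Reduction: Competing with Finite Smooth Index Models on Arbitrary Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial-time kernel method is shown to match the squared-error risk of the best index model $F(\boldsymbol B^\top X)$, up to an additive $\mathcal O(n^{-1/2})$, with no model for the data. Predictors, indices and response features must be bounded. The constant depends on the link, is polynomial in the radius of the predictors, and does not otherwise depend on their dimension. The link is unknown and may be any smooth map of finite multiplicity. This includes all analytic single-index links, and generic links with at least as many response features as indices. The resulting reduction is nonlinear. If noisy sparse parity is hard, a dichotomy follows for nonconstant smooth single-index links: without a flat point the optimal risk is efficiently attainable, and with one no constant multiple of it is.

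*Keywords:* Agnostic learning, Canonical functions, Defensive forecasting, Kernel dimension reduction, Malgrange preparation theorem, Sufficient dimension reduction

## 1. Introduction

Supervised dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few variables that retain its information about a response $Y$. Sufficient dimension reduction (SDR) postulates a matrix $\boldsymbol B$ for which $\boldsymbol B^\top X$ loses nothing. Inverse regression (Li, 1991) estimates $\boldsymbol B$ cheaply under conditions on the law of $X$. Forward regression (Xia et al., 2002) weakens those conditions at a higher computational price.

Kernel dimension reduction (KDR) aims to handle arbitrary distributions. The trace method tKDR (Fukumizu et al., 2009) minimizes the residual variance of features of $Y$ over $\boldsymbol B$. This criterion is meaningful even when no sufficient reduction exists, but it is nonconvex. The gradient method gKDR (Fukumizu and Leng, 2012) and the canonical method ccaKDR (Tao and Feng, 2017) replace the optimization by eigenproblems. Tao and Feng sought a tractable, distribution-free method that is at least as accurate as tKDR. Their theory identifies an exactly sufficient subspace, and leaves open whether a tractable method can match the global optimum of the criterion on arbitrary data.

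In learning theory this is the agnostic problem, and the known results are discouraging. Approximating the link by polynomials attains the optimal risk up to $\epsilon$, but the degree grows as $\epsilon$ decreases (Shalev-Shwartz et al., 2011; Goel et al., 2017). For increasing bi-Lipschitz single-index links, polynomial-time methods attain a constant multiple of the optimal risk (Frei et al., 2020; Gollakota et al., 2023). For saturating activations with large weights, even a constant multiple is hard (Diakonikolas et al., 2022).

In this work we prove that, for bounded data and indices, the optimal risk itself is attainable for a large class of links. One kernel algorithm, called aKDR, competes simultaneously with all smooth links of finite multiplicity and all scalar $C^2$ single-index links with positive derivative. Its excess risk is $\mathcal O(n^{-1/2})$, and the corresponding regret bound holds for adversarial sequences. The key fact is that such links have polynomial approximations of *fixed* degree whose error is *quadratic* in the distance from the current prediction. Assuming hardness of noisy sparse parity, we also show that each of three features can destroy tractability: a flat point, fewer than two derivatives, and fewer response features than indices.

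Section 2 presents the method and the theorems. Section 3 gives examples, and Section 4 concludes. Assumptions and proofs are in the appendices.

## 2. Agnostic kernel dimension reduction

### 2.1. Background

We write $|\cdot|$ for the Euclidean norm, $\mathcal C$ for the closed unit ball of $\mathbb R^l$, and $D=[-1,1]^d$. A function on $D$ is smooth if it extends to a $C^\infty$ function on $\mathbb R^d$.

**The KDR criterion.** Fix a response feature map $\psi:\mathcal Y\to\mathcal C$. Its coordinates could be class indicators, a low-rank factor of a response kernel, or bounded canonical functions of $Y$. Suppose $|X|\le\rho$, where $\rho\ge1$. For a predictor $f$ and a reduction $U$, put

$$R(f)=\mathbb E|\psi(Y)-f(X)|^2,\qquad \mathcal V(U)=\mathbb E\operatorname{tr}\operatorname{Cov}(\psi(Y)\mid U).$$

Then $\mathcal V(\boldsymbol B^\top X)$ is the population tKDR criterion for the response kernel $\langle\psi(y),\psi(y')\rangle$.

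Call $\boldsymbol B\in\mathbb R^{p\times d}$ *feasible* if its columns have norm at most one and $\boldsymbol B^\top X\in D$ almost surely. The second condition is automatic when $\rho=1$. For a link $F:D\to\mathbb R^l$, the benchmark is

$$\mathrm{OPT}(F)=\inf_{\boldsymbol B\text{ feasible}}R\big(F(\boldsymbol B^\top\cdot)\big).$$

**Kernels.** On $\{|x|\le\rho\}$ and on $\mathcal C$ we use

$$\kappa_{\mathcal X}(x,x')=\exp(\langle x,x'\rangle/\rho^2-1),\qquad \kappa_{\mathcal C}(c,c')=\exp(-|c-c'|).$$

The reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal C}$ of $\kappa_{\mathcal C}$ is the Sobolev space of order $(l+1)/2$, with an equivalent norm (Wendland, 2005, Chapter 10). It contains all smooth functions on $\mathcal C$ and, when $l=1$, all Lipschitz functions.

**Finite maps.** A smooth map $G$ is *finite*, or of finite multiplicity, at $\zeta$ if the components of $G-G(\zeta)$ generate an ideal of finite codimension in the ring of smooth germs at $\zeta$. A *flat point* of a function of one variable is a point where all derivatives of positive order vanish.

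### 2.2. aKDR

The method treats its own prediction $c$ as an additional predictor variable. It chooses predictions so that the residuals have almost no empirical correlation with any RKHS function of $(x,c)$ of bounded norm. It is an instance of defensive forecasting (Vovk et al., 2005; Vovk, 2007), and it does not use $F$ or $d$. Below, $\Pi$ is the projection onto $\mathcal C$.

> **Algorithm 1: aKDR**
>
> **Input:** Radius $\rho$ and data $(x_t,y_t)_{t\le n}$, where $y_t=\psi(Y_t)$.
>
> **Output:** Reduction $\hat f$ with values in $\mathcal C$.
>
> **for** $t=1,\dots,n$ **do**
>
> 1. Set
> $$S_t(x,c)=\sum_{s<t}\frac{\kappa_{\mathcal X}(x,x_s)}{6s}\sum_{i=1}^{6s}\kappa_{\mathcal C}(c,c_{s,i})(y_s-c_{s,i}).$$
> 2. Set $c_{t,1}(x)=0$ and $c_{t,i+1}(x)=\Pi\big(c_{t,i}(x)+S_t(x,c_{t,i}(x))/(6t)\big)$ for $i\le 6t$.
> 3. Set $f_t(x)=(6t)^{-1}\sum_{i=1}^{6t}c_{t,i}(x)$, and store $c_{t,i}=c_{t,i}(x_t)$.
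>
> **end for**
>
> Return $\hat f=n^{-1}\sum_t f_t$.

The links with which it competes are described by one inequality.

**Definition 1.** A *supporting polynomial* of degree $k$ for $F:D\to\mathbb R^l$ is a function $P(z,c)=\sum_{|\alpha|\le k}z^\alpha a_\alpha(c)$, with $a_\alpha\in\mathcal H_{\mathcal C}^l$, such that

$$|F(z)-c-P(z,c)|\le\tfrac14|F(z)-c|^2\qquad(z\in D,\ c\in\mathcal C).\tag{1}$$

Its *size* is $\Gamma=\sum_\alpha\sqrt{e\,|\alpha|!}\,\|a_\alpha\|$.

To see the role of (1), put $u=F(z)-c$ and let $y\in\mathcal C$. Since $|y-c|\le2$,

$$|y-c|^2-|y-F(z)|^2=2\langle y-c,u\rangle-|u|^2\le2\langle y-c,P(z,c)\rangle.\tag{2}$$

The curvature of the loss absorbs the whole approximation error. What remains is a correlation between the residual and an RKHS function, which the algorithm controls.

**Theorem 1.** *Let $F$ have a supporting polynomial of degree $k$ and size $\Gamma$.*

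*(a) Take any sequence with $|x_t|\le\rho$ and $y_t\in\mathcal C$. For every $\boldsymbol B$ with columns of norm at most one and all $\boldsymbol B^\top x_t\in D$,*

$$\sum_{t=1}^n|y_t-f_t(x_t)|^2\le\sum_{t=1}^n|y_t-F(\boldsymbol B^\top x_t)|^2+5\Gamma\rho^k\sqrt n.$$

*(b) Under assumption (i) in Appendix A,*

$$\mathbb E R(\hat f)\le\mathrm{OPT}(F)+5\Gamma\rho^k n^{-1/2}.$$

Without a dependence on $p$, the order $n^{-1/2}$ cannot be improved even for $F(z)=z$ (Shamir, 2015).

**Corollary 1.** *Assume (i). Let $\boldsymbol B$ be feasible, and suppose a version of $z\mapsto\mathbb E[\psi(Y)\mid\boldsymbol B^\top X=z]$ has a supporting polynomial of degree $k$ and size $\Gamma$. Then*

$$\mathbb E\,\mathcal V(\hat f(X))\le\mathcal V(\boldsymbol B^\top X)+5\Gamma\rho^kn^{-1/2}.$$

Indeed, $\mathcal V(\hat f(X))\le R(\hat f)$, and the risk of the conditional mean is $\mathcal V(\boldsymbol B^\top X)$. The reduction $\boldsymbol B^\top X$ need not be sufficient. When $l=d$, the two reductions have the same dimension.

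### 2.3. Existence of supporting polynomials

Inequality (1) forces $P(\cdot,c)$ to agree with $F-c$, to first order, on every fibre $F^{-1}(c)$. This must persist as points of the fibre merge or disappear, while the degree stays bounded. Our main structural result shows that this is possible.

**Theorem 2.** *A link $F$ has a supporting polynomial in each of the following cases.*

*(a) $F=G\circ Q$, where $Q:\mathbb R^d\to\mathbb R^{d'}$ is polynomial and $G:\mathbb R^{d'}\to\mathbb R^l$ is smooth and finite at every point of $Q(D)$. In particular, $F$ may be any smooth map that is finite on $D$.*

*(b) $d=l=1$, $F\in C^2$ and $F'\ge\beta>0$. Here $k$ and $\Gamma$ are bounded uniformly over the links with $F'\ge\beta$ and $\|F\|_{C^3}\le L$.*

The following classical facts show the scope of (a). The third is essentially due to Tougeron (1972).

**Proposition 1.**

*(a) A smooth map is finite wherever its Jacobian has rank $d$.*

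*(b) For $d=1$, a smooth map is finite exactly at the points that are not flat. Hence every nonconstant real-analytic link is finite.*

*(c) Let $l\ge d$. There is $N=N(d)$ such that, for every smooth $F_0$, the map $F_0+Q$ is finite everywhere for Lebesgue-almost every polynomial map $Q$ of degree at most $N$.*

### 2.4. Complexity analysis

We count arithmetic operations, including exponentials and square roots. Given the values $\kappa_{\mathcal X}(x,x_s)$, one evaluation of $S_t$ costs $\mathcal O(t^2l)$. Training therefore costs $\mathcal O(n^2p+n^4l)$, and the same bound covers an evaluation of $\hat f$.

For $C\ge1$, a *$C$-learner* for $F$ receives $p,\rho,\epsilon$ and samples from any law satisfying (i). It returns $\hat f$ with

$$\mathbb ER(\hat f)\le C\cdot\mathrm{OPT}(F)+\epsilon.$$

Its cost is the time for training and one evaluation. With $n=\lceil25\Gamma^2\rho^{2k}/\epsilon^2\rceil$, aKDR is a 1-learner of cost polynomial in $(p,\rho,1/\epsilon)$ for each link in Theorem 2.

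A *statistical query* (SQ) learner sees only expectations of $[-1,1]$-valued functions, with adversarial error at most $\tau$. If it makes $q$ queries, we define its cost to be $q/\tau^2$. In the next theorem the learner may know $F$, the exponent $a$ is any constant, and $h$ is any function.

**Theorem 3.** *The following hold unconditionally for SQ learners, and for all learners under the sparse parity assumption (ii) in Appendix A.*

*(a) Let $F:[-1,1]\to\mathcal C$ be smooth and nonconstant, with a flat point. For every $C$, there is no $C$-learner of cost $h(\epsilon)(p\rho)^a$.*

*(b) Let $\sigma:[-1,1]\to[-1,1]$ be smooth and not a polynomial. For $F(z)=(\sigma(z_1)-\sigma(z_2))/2$, there is no 1-learner of cost $h(\epsilon)(p\rho)^a$.*

*(c) Let $1\le s<2$. For the increasing bi-Lipschitz link $F(z)=z/2+|z|^s/8$, there is no 1-learner of cost $\mathcal O((p/\epsilon)^a)$, even when $\rho=1$.*

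Part (c) shows that the exponent two in Theorem 2(b) is sharp on the Hölder scale. Part (a), together with Theorems 1 and 2, classifies smooth single-index links.

**Corollary 2.** *Let $F:[-1,1]\to\mathcal C$ be smooth and nonconstant. If $F$ has no flat point, it has a 1-learner of cost polynomial in $(p,\rho,1/\epsilon)$. If it has a flat point, then under (ii) it has no such $C$-learner for any constant $C$.*

### 2.5. Further discussion

The results have four limitations.

- The output is an $l$-dimensional nonlinear reduction. We do not estimate $\boldsymbol B$.
- In Theorem 2(a), $k$ and $\Gamma$ depend only on the link, but they are not explicit and may be large. The running time is also well above the linear scaling of ccaKDR.
- Boundedness of $\psi(Y)$ is used in (2). A wider response range requires a smaller constant in (1), and hence possibly a higher degree.
- For $d\ge2$ we give a sufficient condition and hard examples, not a full classification.

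### 2.6. Comparison with related alternatives

#### 2.6.1. Kernel approximation

The analyses of gKDR and ccaKDR assume that conditional expectations lie in an RKHS on the predictor space. Shalev-Shwartz et al. (2011) and Goel et al. (2017) instead approximate the link within $\epsilon$ by a polynomial. This is efficient for certain analytic links when $\rho=1$. For every nonpolynomial link, however, it gives a factor $\rho^{k(\epsilon)}$ with $k(\epsilon)\to\infty$. In (1) the degree does not depend on $\epsilon$.

#### 2.6.2. Index models

The Isotron (Kalai and Sastry, 2009; Kakade et al., 2011) learns correctly specified monotone models under arbitrary bounded designs. Agarwal et al. (2014) feed predictions back into least squares for strongly monotone vector links. Without a correct model, Gollakota et al. (2023) obtain constant-factor squared-error bounds for bi-Lipschitz monotone links, and Hu et al. (2024) obtain additive bounds for convex surrogate losses. Other recent agnostic results assume Gaussian or log-concave predictors (Wang et al., 2025; Diakonikolas et al., 2026). To our knowledge, a distribution-free polynomial-time guarantee with factor one is new even for the class in Theorem 2(b).

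#### 2.6.3. Calibration and parity reductions

Kalai (2004) and Globus-Harris et al. (2023) show that correlations on the level sets of a predictor can be boosted into accuracy. The latter give an abstract weak-learning condition for competing with a larger class. Our contribution is the concrete condition (1) and the proof that it holds at fixed degree. The inner loop of Algorithm 1 solves an expected variational inequality (Zhang et al., 2025) by the gradient method of Zinkevich (2003).

Theorem 3 uses the SQ argument of Blum et al. (1994) and the low-degree approximation of parity (Aspnes et al., 1994). Related lower bounds for single neurons appear in Goel et al. (2019) and Diakonikolas et al. (2022). Our reductions use a fixed link on a bounded range.

## 3. Examples

### 3.1. Synthetic examples

Consider the four test problems of Tao and Feng (2017), with $X$ rescaled so that the indices lie in $D$. Take $\psi(y)=e^{\mathrm iy}\in\mathbb R^2$.

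In problems (a) and (c), $d=1$ and the link is nonconstant and analytic. In problems (b) and (d), $Y=Q(Z)+W$ with $Q$ polynomial. The link is then $G\circ Q$ with $G(t)=\mathbb E[e^{\mathrm iW}]e^{\mathrm it}$. Gamma and Laplace characteristic functions do not vanish, so $G'\ne0$.

Theorem 2(a) therefore covers all four links, including problem (d), on which ccaKDR performed poorly. The comparison in Theorem 1 remains valid under any change of the joint law that respects the bounds.

### 3.2. Neurons and classifiers

A single $\tanh$ neuron with bounded preactivation has an efficient 1-learner. So do the vector link $(\tanh z_1,\tanh z_2)/\sqrt2$ and the softmax link with $d+1$ classes, because their Jacobians have full column rank. In contrast, Theorem 3(b) applies to $(\tanh z_1-\tanh z_2)/2$. Theorem 3(a) applies to $e^{-1/z^2}$, and the case $s=1$ of Theorem 3(c) is a leaky ReLU.

## 4. Conclusion

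On arbitrary bounded data, a polynomial-time kernel method matches the global optimum of the least-squares criterion over bounded linear indices, for every smooth link of finite multiplicity. For nonconstant smooth single-index links, finite multiplicity is also necessary if noisy sparse parity is hard. Two questions remain: whether the guarantee can be obtained in time nearly linear in $n$, and which analytic links with positive-dimensional fibres are tractable.

## Appendix A. Assumptions

(i) The sample is i.i.d., with $|X|\le\rho$ and $\psi(Y)\in\mathcal C$ almost surely, for a known $\rho\ge1$.

(ii) Let $V$ be uniform on $\{0,1\}^N$, and put $\chi_S(V)=(-1)^{\sum_{i\in S}V_i}$ for $|S|=m$. For each $\nu\in(0,1/2)$ there is $\gamma>0$ such that the following holds for every sufficiently large fixed $m$. No randomized algorithm of time $\mathcal O(N^{\gamma m})$ distinguishes, with error at most $1/3$ for all $S$ and all large $N$, between

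- samples of $V$ labelled by $\chi_S(V)$, with labels flipped independently with probability $\nu$, and
- samples of $V$ labelled by independent fair signs.

Assumption (ii) is the decision form of the usual conjecture that noisy sparse parity needs time $N^{\Omega(m)}$; see Valiant (2015) for algorithms. It is understood in the learner's model of computation, and is used only for lower bounds.

## Appendix B. Proof of Theorem 1

Let $\mathcal H$ be the RKHS of $\kappa_{\mathcal X}\kappa_{\mathcal C}$. Its feature map $\Phi$ satisfies $\|\Phi(x,c)\|\le1$. With $M=6t$, define

$$v_t=\frac1M\sum_{i=1}^M(y_t-c_{t,i})\otimes\Phi(x_t,c_{t,i})\in\mathcal H^l.$$

Then $S_t=\sum_{s<t}v_s$ and $\|v_t\|\le2$. For $A\in\mathcal H^l$,

$$\langle A,v_t\rangle=\frac1M\sum_{i=1}^M\langle A(x_t,c_{t,i}),y_t-c_{t,i}\rangle.\tag{B.1}$$

We show by induction that $\|S_t\|^2\le6(t-1)$. This holds for $S_1=0$. Put $g_i=S_t(x_t,c_{t,i})$, so that $|g_i|^2\le M$ by the induction hypothesis. Projection onto $\mathcal C$ does not increase the distance to $y_t$. Hence

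$$|c_{t,i+1}-y_t|^2\le|c_{t,i}-y_t|^2-\frac2M\langle g_i,y_t-c_{t,i}\rangle+\frac1M.$$

Summing over $i\le M$ gives $2\langle S_t,v_t\rangle\le|y_t|^2+1\le2$. Thus $\|S_{t+1}\|^2\le\|S_t\|^2+6$, which completes the induction.

The kernel $\kappa_{\mathcal X}$ has features $x^{\otimes j}/(\rho^j\sqrt{e\,j!})$, $j\ge0$. For $|\alpha|=j$, the monomial $(\boldsymbol B^\top x)^\alpha$ is the inner product of $x^{\otimes j}$ with a tensor of norm at most one. Its RKHS norm is therefore at most $\rho^j\sqrt{e\,j!}$. It follows that $P_{\boldsymbol B}(x,c)=P(\boldsymbol B^\top x,c)$ has norm at most $\Gamma\rho^k$ in $\mathcal H^l$.

Apply (2) at each $c_{t,i}$ and average over $i$. By convexity of the loss and (B.1),

$$\sum_t\Big(|y_t-f_t(x_t)|^2-|y_t-F(\boldsymbol B^\top x_t)|^2\Big)\le2\langle P_{\boldsymbol B},S_{n+1}\rangle\le2\Gamma\rho^k\sqrt{6n}.$$

This proves (a), since $2\sqrt6<5$.

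For (b), $f_t$ depends only on the first $t-1$ observations, so $\mathbb E|y_t-f_t(x_t)|^2=\mathbb ER(f_t)$. Take expectations in (a), use convexity of $R$, and take the infimum over feasible $\boldsymbol B$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

We use two classical theorems.

**Lemma 1** (Malgrange preparation; Golubitsky and Guillemin, 1973, Chapter IV). *If $G$ is finite at $\zeta$, then the smooth germs at $\zeta$ form a finitely generated module over the smooth germs at $G(\zeta)$, acting by composition with $G$.*

**Lemma 2** (Division; Mather, 1968). *Let $m\ge1$, and let $\varphi(t,w)$ be smooth on $\mathbb R\times\mathbb R^j$. There are smooth functions $q(t,w,\lambda)$ and $r_i(w,\lambda)$, defined for all $\lambda\in\mathbb R^m$, with*

$$\varphi(t,w)=q(t,w,\lambda)\Big(t^m+\sum_{i<m}\lambda_it^i\Big)+\sum_{i<m}r_i(w,\lambda)t^i.$$

*Proof of Theorem 2(a).* We construct $P$ satisfying (1) for $G$ on the compact set $K=Q(D)$. Then $P(Q(z),c)$ is a supporting polynomial for $F$. Below, $z$ denotes a point of $\mathbb R^{d'}$. Fix $c_0\in\mathcal C$.

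*Step 1: monic equations for the coordinates.* Let $\zeta\in K$ satisfy $G(\zeta)=c_0$. Multiplication by the coordinate $z_j$ is an endomorphism of the module in Lemma 1. By the Cayley–Hamilton theorem, there is a polynomial $W_{\zeta,j}(t,c)$, monic in $t$, with

$$W_{\zeta,j}(z_j,G(z))=0\quad\text{for $z$ near $\zeta$}.$$

Its coefficients are smooth germs at $c_0$, and we represent them by smooth functions on $\mathbb R^l$.

Near $\zeta$, each coordinate of a point of $G^{-1}(c_0)$ is thus a root of a fixed monic polynomial. The compact set $K\cap G^{-1}(c_0)$ is therefore discrete, and hence finite. Put

$$W_j(t,c)=t\prod_{\zeta\in K\cap G^{-1}(c_0)}W_{\zeta,j}(t,c).$$

The factor $t$ keeps the degree positive when the product is empty.

We have $W_j(z_j,G(z))=0$ for all $j$ on an open set $O\supset K\cap G^{-1}(c_0)$. By compactness, there is $\delta>0$ with $|G-c_0|\ge2\delta$ on $K\setminus O$. Let $U$ be the open ball of radius $\delta$ about $c_0$. For some constant $A$,

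$$|W_j(z_j,c)|\le A|G(z)-c|\qquad(z\in K,\ c\in U).\tag{C.1}$$

For $z\in O$, this follows because $W_j$ is Lipschitz in $c$ on bounded sets. For $z\notin O$, it follows because $W_j$ is bounded and $|G(z)-c|\ge\delta$.

*Step 2: division.* Apply Lemma 2 to each component of $G$ in the variable $z_1$, substituting for $\lambda$ the coefficients of $W_1(\cdot,c)^2$. Divide the coefficients of the remainder by $W_2(\cdot,c)^2$ in the variable $z_2$, and continue through all coordinates. This gives

$$G(z)=\sum_{j=1}^{d'}q_j(z,c)W_j(z_j,c)^2+r(z,c).$$

The $q_j$ are smooth, and $r$ is a polynomial in $z$ with coefficients smooth in $c$.

*Step 3: approximation of the quotients.* By the Weierstrass theorem, choose polynomial maps $\tilde q_j$ with $|q_j-\tilde q_j|\le1/(4d'A^2)$ on $K\times\overline U$. Set

$$P_U=r+\sum_j\tilde q_jW_j^2-c.$$

By (C.1), on $K\times U$ we have

$$|G(z)-c-P_U(z,c)|\le\sum_j|q_j-\tilde q_j|\,W_j^2\le\tfrac14|G(z)-c|^2.$$

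*Step 4: gluing.* Cover $\mathcal C$ by finitely many such balls $U$, and take a subordinate smooth partition of unity $(\omega_U)$. Inequality (1) is preserved by convex combinations, so $P=\sum_U\omega_U(c)P_U$ satisfies it. This $P$ has finite degree in $z$. Its coefficients are smooth in $c$, and so belong to $\mathcal H_{\mathcal C}^l$. ∎

*Proof of Theorem 2(b).* Choose a polynomial $Q$ such that $E=F-Q$ satisfies $\|E''\|_\infty\le\beta^2/2$. Let $z_c\in[-1,1]$ minimize $|F(z)-c|$. Since $F'\ge\beta$, the map $c\mapsto z_c$ is $1/\beta$-Lipschitz and $|F(z)-c|\ge\beta|z-z_c|$. Define

$$P(z,c)=Q(z)-c+E(z_c)+E'(z_c)(z-z_c).$$

Taylor's theorem gives

$$|F(z)-c-P(z,c)|\le\tfrac14\beta^2(z-z_c)^2\le\tfrac14|F(z)-c|^2.$$

The coefficients of $P$ are Lipschitz in $c$, so they lie in $\mathcal H_{\mathcal C}$.

A bounded subset of $C^3$ is relatively compact in $C^2$. Finitely many polynomials $Q$ therefore serve all links with $\|F\|_{C^3}\le L$. The degrees, coefficients and Lipschitz constants are then bounded in terms of $\beta$ and $L$. ∎

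*Proof of Proposition 1.* In (a), the ideal is the maximal ideal. In (b), a component that vanishes to finite order $j$ generates the ideal of $(z-\zeta)^j$. At a flat point, every element of the ideal has zero Taylor series, so the codimension is infinite.

For (c) we recall Tougeron's argument. Additional components only enlarge the ideal, so we may take $l=d$. Let $J_N$ be the space of polynomial maps of degree at most $N$ without constant term. Let $\mathfrak m$ be the maximal ideal at the origin, and put

$$\Sigma_N=\{f\in J_N:\dim\mathbb R[z]/((f)+\mathfrak m^{N+1})>N\}.$$

This set is algebraic, since it is defined by a rank condition.

Suppose a germ with ideal $I$ has its $N$-jet outside $\Sigma_N$. Then $I+\mathfrak m^j=I+\mathfrak m^{j+1}$ for some $j\le N$, and Nakayama's lemma gives $\mathfrak m^j\subset I$. Hence the $N$-jet lies outside $\Sigma_N$ exactly when $I$ has codimension at most $N$.

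Put $N'=(N+1)^d$. Truncation maps $\Sigma_{N'}$ into $\Sigma_N$. For $f\in J_N$, the map $f+(z_1^{N+1},\dots,z_d^{N+1})$ lies outside $\Sigma_{N'}$, because the monomials with all exponents at most $N$ span its quotient ring. Thus $\Sigma_{N'}$ meets each fibre of the truncation in a proper algebraic subset, and its codimension exceeds that of $\Sigma_N$. Iterating gives an $N$ with $\operatorname{codim}\Sigma_N>d$.

The map sending $(z,Q)$ to the $N$-jet of $F_0+Q$ at $z$, without constant term, is a submersion. The preimage of $\Sigma_N$ is therefore a finite union of manifolds of codimension greater than $d$. Its projection to the space of $Q$ has measure zero. ∎

## Appendix D. Proof of Theorem 3

Let $V$ and $S$ be as in (ii), and put $T=\sum_{i\in S}V_i$. The predictor $X$ will be a function of $V$ that does not depend on $S$. Fix $y_+,y_-\in\mathcal C$.

Under $\mathbb P_S$, the response feature is $y_+$ or $y_-$ according to the sign of $\chi_S(V)$, flipped with probability $\nu$. Under $\mathbb P_0$, the sign is fair and independent of $V$. Under $\mathbb P_0$, every predictor has risk at least

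$$L_0=|y_+-y_-|^2/4\le1.$$

**Lemma 3.** *Suppose a learner has expected risk at most $L_0-g$ under every $\mathbb P_S$, where $g>0$. Then $\mathcal O(g^{-4})$ runs and evaluations of it solve the testing problem in (ii). If it is an SQ learner, then*

$$q/\tau^2\ge\frac g2\binom Nm-\frac{64}{g^2}.$$

*Proof.* Project the output onto $\mathcal C$, which cannot increase its risk. By Markov's inequality, the risk under $\mathbb P_S$ is at most $L_0-g/2$ with probability at least $g/2$.

Run the learner $\lceil6/g\rceil$ times. Estimate all the resulting risks to within $g/5$, with probability at least $0.9$, from $\mathcal O(g^{-2}\log(2/g))$ fresh samples. Declare a parity if some estimate is below $L_0-g/4$. This test has error less than $1/3$.

For a query $\varphi$ bounded by one,

$$\mathbb E_S\varphi-\mathbb E_0\varphi=(1-2\nu)\,\mathbb E\Big[\chi_S(V)\frac{\varphi(X,y_+)-\varphi(X,y_-)}2\Big].$$

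By Parseval's identity, the squares of these differences sum over $S$ to at most one.

Let the oracle answer $\mathbb E_0\varphi$ whenever that answer is within tolerance, and fix the learner's random choices. For all but $q/\tau^2$ sets $S$, the learner receives the null answers and returns the same predictor $f$. Apply the Parseval bound to $\varphi=|y-f(x)|^2/4$. It shows that $f$ has risk at most $L_0-g/2$ for at most $64/g^2$ sets $S$. Averaging over the random choices gives the stated inequality. ∎

**Embedding polynomial indices.** Let $\pi$ be a polynomial map of degree $r$ with $\pi(\{0,\dots,m\})\subset D$. Then $\pi(T)$ is a multilinear polynomial in $V$ of degree at most $r$, and the norm of its coefficients does not depend on $N$ or $S$. Take

$$X=\Lambda\Big(\prod_{i\in A}V_i\Big)_{|A|\le r},$$

where $\Lambda$ is a sufficiently large integer independent of $N$. Then $\pi(T)=\boldsymbol B_S^\top X$ for a feasible $\boldsymbol B_S$, with $p\le(N+1)^r$ and $\rho=\Lambda\lceil\sqrt p\rceil$.

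Suppose $\epsilon$ and $g$ do not depend on $N$, and assume without loss that $a\ge1$. A learner of cost $h(\epsilon)(p\rho)^a$ then has cost $N^{\mathcal O(ar)}$, including the construction of $X$. If $r=o(m)$ and $\nu$ is fixed, Lemma 3 gives a contradiction for large $m$. In parts (a) and (b) it therefore suffices to arrange

$$C\cdot\mathrm{OPT}(F)+\epsilon\le L_0-g.\tag{D.1}$$

After halving $g$, continuity allows us to take $y_\pm$ rational.

**Proof of (a).** Choose a flat point $z_0$ near which $F$ is not constant. One exists: if $F$ is constant near a flat point, take a suitable endpoint of the maximal interval of constancy. Put

$$\omega(s)=\max\{|F(z)-F(z_0)|:z\in[-1,1],\ |z-z_0|\le s\}.$$

Then $\omega(s)>0$ for $s>0$, and $\omega(s)=\mathcal O(s^j)$ for every $j$.

Set $\lambda=\sqrt{48C}$ and $\nu=1/(4\lambda^2)$. Let $\mathcal J$ consist of the even integers in $[0,m]$ within $\lambda\sqrt m$ of $m/2$. Define

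$$H(t)=\prod_{j\in\mathcal J}(t-j)^2,\qquad H_*=\max_{t\in\{0,\dots,m\}}H(t),\qquad\theta=1-\frac1{2H_*}.$$

The degree of $H$ is at most $2\lambda\sqrt m+2$, and $H\ge1$ at odd integers.

There is $s>0$ with $\omega(\theta s)\le\omega(s)/\lambda$. Otherwise $\omega(\theta^j)\ge\lambda^{-j}\omega(1)$ for all $j$, contradicting flatness. Let $z_*$ attain $M=\omega(s)$, and set

$$\pi(t)=z_0+\big(1-H(t)/H_*\big)(z_*-z_0),\qquad y_+=F(z_*),\qquad y_-=F(z_0).$$

Thus $L_0=M^2/4$. The prediction $F(\pi(T))$ has three properties:

- it equals $y_+$ when $T\in\mathcal J$;
- it is within $M/\lambda$ of $y_-$ when $T$ is odd, since then $|\pi(T)-z_0|\le\theta s$;
- it is always within $2M$ of both labels.

By Chebyshev's inequality, $T$ is even and outside $\mathcal J$ with probability at most $1/(4\lambda^2)$. Consequently,

$$\mathrm{OPT}(F)\le\frac{M^2}{\lambda^2}+4M^2\Big(\nu+\frac1{4\lambda^2}\Big)=\frac{M^2}{16C}.$$

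So (D.1) holds with $\epsilon=M^2/16$ and $g=M^2/8$. Here $r=\mathcal O(\sqrt m)$, and $\nu$ depends only on $C$.

**Proof of (b).** For every $m$, the derivative $\sigma^{(m+1)}$ is nonzero at some interior point. Hence there is an affine function $\ell$, mapping $[0,m]$ into $(-1,1)$, along which the $m$-th finite difference of $\sigma'$ is nonzero. Equivalently,

$$b=\mathbb E[(-1)^T\sigma'(\ell(T))]\ne0.$$

Take $\nu=1/4$, $y_\pm=\pm\operatorname{sign}b$ and $\pi(t)=(\ell(t)+\delta,\ell(t))$. As $\delta\downarrow0$, we have $F(\pi(T))=\delta\sigma'(\ell(T))/2+\mathcal O(\delta^2)$. Therefore

$$\mathrm{OPT}(F)\le1-|b|\delta/2+\mathcal O(\delta^2),\qquad L_0=1.$$

For a small fixed $\delta$, (D.1) holds with $C=1$, $r=1$ and $\epsilon=g=|b|\delta/8$.

**Proof of (c).** Fix $m\ge4$ and consider $t_0\mapsto\mathbb E[(-1)^T|T-t_0|^s]$ on $(-1/2,1/2)$. Exactly one summand, that of $T=0$, fails to be $C^2$. The function is therefore not identically zero. Choose $t_0$ where it takes a value $b\ne0$.

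Put $L=\lceil\sqrt{N+1}\rceil$ and $\delta=1/(L\sqrt{m+1})$. Define

$$X=(1,V)/L,\qquad\boldsymbol B_S=(-t_0,\mathbf 1_S)/\sqrt{m+1}.$$

Both vectors have norm at most one, and $\boldsymbol B_S^\top X=\delta(T-t_0)$.

Take $\nu=1/4$ and $y_\pm=\pm\operatorname{sign}b$, so that $L_0=1$. The linear part of $F$ is uncorrelated with $(-1)^T$, and $|F(z)|\le|z|$. Hence

$$\mathrm{OPT}(F)\le1-|b|\delta^s/8+(m+1)^2\delta^2\le1-|b|\delta^s/16$$

for large $N$, because $s<2$.

Lemma 3 applies with $\epsilon=g=|b|\delta^s/32$, which is at least a constant times $1/N$. A learner of cost $\mathcal O((p/\epsilon)^a)=\mathcal O(N^{2a})$ would give a test of time $N^{\mathcal O(a+1)}$, with an exponent independent of $m$. For large $m$ this contradicts (ii). An SQ learner would need cost at least a constant times $N^{m-1}$, which is again a contradiction. ∎
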